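\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{intuition}{Intuition}

\begin{document}

\title{A short proof for travelling salesman-based\\
variable density sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous sampling trajectory can be obtained as the shortest path
through random points. Chauffert, Ciuciu, Kahn and Weiss showed that if
the points have density $\pi$ on $[0,1]^d$, then the distribution of the
trajectory converges almost surely to the density proportional to
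$\pi^{(d-1)/d}$. Their proof combines the Beardwood--Halton--Hammersley
theorem with the theory of the boundary travelling salesman problem. We
give a short proof of the same theorem in which this theory is replaced
by one exchange of two edges, performed for a truncated distance. The
argument also covers the trajectories returned by approximate solvers.
\end{abstract}

\section{Introduction}

In magnetic resonance imaging, measurements should be spread according to
a prescribed density, but they have to be collected along a curve.
Chauffert, Ciuciu, Kahn and Weiss~\cite{CCKW13} meet both requirements by
solving a travelling salesman problem (TSP) on independent random points.
Their main theorem identifies the limit distribution of the resulting
curve, and thus tells from which density the points should be drawn.

The total length of the curve is given by the theorem of Beardwood,
Halton and Hammersley (BHH)~\cite{BHH}. The difficulty is to find out
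where this length lies, since the part of an optimal path inside a region
has many pieces and is not an optimal path for that region. The proof
in~\cite{CCKW13} handles this with the boundary TSP~\cite{Yukich}. It
imports four facts: the superadditivity of the boundary TSP, its role as
a global and local lower bound, an estimate of its difference with the
TSP, and the near-additivity of the TSP over a grid. It then establishes
the limit in each cell of the grid and builds a coupling to bound the
Prokhorov distance. The journal version~\cite{CCKW14} takes the same
route, and we know of no other proof.

In this note, we keep the BHH theorem and dispense with the boundary TSP,
the four facts and the coupling. We use instead one deterministic
inequality, proved from scratch in two paragraphs: any curve through a
finite set $F$ travels, within distance $\delta$ of $F$, at least the TSP
length of $F$ minus a constant.

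Two ideas are retained from~\cite{CCKW13}: the BHH theorem is applied to
the points that fall in a region, and local lower bounds are played
against the total length. The exchange of edges is the 2-opt move of
Croes~\cite{Croes}. Counting long edges by combining it with a packing
argument is a known technique (see e.g.~\cite{CKT,BBKK}), and the TSP
with bounded edge weights has been studied by Mitsche and
Penrose~\cite{MP}. What appears to be new is that truncating the distance
settles the localization problem.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:main}
gives the theorem and its complete proof. The next two sections are
complements that the proof does not use. Section~\ref{sec:algo} treats
approximate solvers. Section~\ref{sec:uniform} shows that the BHH theorem
need only be quoted for the uniform density.

\section{Notation and definitions}
\label{sec:notation}

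Let $d\geq 2$, $\alpha=(d-1)/d$ and $\Omega=[0,1]^d$. Open sets are
understood relative to $\Omega$. For $A\subseteq\Omega$ and $\delta>0$,
we write $A^\delta=\{x\in\Omega:\operatorname{dist}(x,A)<\delta\}$. A
density and the measure it defines are denoted by the same letter.

Let $\pi$ be any probability density on $\Omega$. The points
$x_1,x_2,\dots$ are independent with density $\pi$, and
$X_N=\{x_1,\dots,x_N\}$. For a finite set $F\subset\Omega$, let $T(F)$ be
the length of a shortest Hamiltonian path on $F$, with $T(F)=0$ if
$|F|\leq 1$.

A \emph{curve} is a continuous map $\gamma:[0,1]\to\Omega$ of finite
length $L(\gamma)$, run at constant speed. The length that it travels in
a Borel set $B$ is
\[
  L(\gamma,B)=L(\gamma)\,\lambda\bigl(\gamma^{-1}(B)\bigr),
\]
where $\lambda$ is the Lebesgue measure on $[0,1]$.

\begin{definition}
For $N\geq 2$, let $\gamma_N$ be the curve that follows a shortest
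Hamiltonian path on $X_N$. Its \emph{distribution} is the probability
measure
\[
  \tilde\Pi_N(B)=\lambda\bigl(\gamma_N^{-1}(B)\bigr)
  =\frac{L(\gamma_N,B)}{T(X_N)}.
\]
\end{definition}

\begin{remark}
If there are several shortest paths, any of them may be chosen.
\end{remark}

\section{Main theorem}
\label{sec:main}

We prove Theorem~III.1 of~\cite{CCKW13}, with no assumption on the
density $\pi$.

\begin{theorem}
\label{thm:main}
Let $\tilde\pi=\pi^\alpha/\int_\Omega\pi^\alpha$. Almost surely,
$\tilde\Pi_N$ converges in distribution to $\tilde\pi$ as $N\to\infty$.
\end{theorem}

The integral $\int_\Omega\pi^\alpha$ is positive, and it is at most $1$
by Jensen's inequality, so $\tilde\pi$ is well defined.

\begin{intuition}
Watch the salesman only while he is within distance $\delta$ of a chosen
set of cities. A trip from one of these cities to another costs him at
least their distance or $\delta$, whichever is smaller. Long trips thus
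come at a flat fare. An optimal route for this tariff contains few of
them, because two long trips that start close to each other can be traded
for a short trip and one other trip. The flat fare therefore saves only a
bounded amount. Hence every open set receives at least its predicted
share of the curve, and no mass is left over.
\end{intuition}

All the geometry is contained in the next statement. Note that the curve
need not be optimal, and that it may go anywhere between its visits
to~$F$.

\begin{proposition}
\label{prop:local}
For every $\delta>0$ there is a constant $c_\delta$, depending only on
$\delta$ and $d$, with the following property. If a curve $\gamma$ passes
through every point of a finite set $F\subset\Omega$, then
\begin{equation}
  \label{eq:local}
  L(\gamma,F^\delta)\geq T(F)-c_\delta .
\end{equation}
\end{proposition}

The only result on the TSP that we quote is the following one, which is
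also quoted in~\cite{CCKW13}. It concerns the total length alone, and it
holds equally for paths and closed tours, whose optimal lengths differ by
at most $\sqrt d$.

\begin{theorem}[BHH~\cite{BHH}, see also~\cite{Steele}]
\label{thm:BHH}
There is a constant $\beta\in(0,\infty)$, depending only on $d$, such
that if $Y_N$ consists of the first $N$ terms of an i.i.d.\ sequence with
density $p$ on $\Omega$, then almost surely
\begin{equation}
  \label{eq:BHH}
  \frac{T(Y_N)}{N^\alpha}\longrightarrow\beta\int_\Omega p^\alpha .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We may assume that $n=|F|\geq 2$. Define the \emph{cost} of an ordering
$y_1,\dots,y_n$ of $F$ as
\[
  \sum_{i=1}^{n-1}\min\bigl(|y_{i+1}-y_i|,\delta\bigr),
\]
and let $S$ be the least cost of an ordering.

We first show that $L(\gamma,F^\delta)\geq S$. Order $F$ by the times of
the first visits of $\gamma$, and consider the arc of $\gamma$ between
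its first visits to $y_i$ and $y_{i+1}$. If this arc stays in the ball
$\{y_i\}^\delta\subseteq F^\delta$, it travels at least $|y_{i+1}-y_i|$
there. Otherwise it travels at least $\delta$ in the ball before leaving
it. These arcs do not overlap in time, so summing over $i$ gives the
claim.

We now show that $S\geq T(F)-c_\delta$. Take an ordering $y_1,\dots,y_n$
of cost $S$, and call an index $i<n$ \emph{long} if
$|y_{i+1}-y_i|\geq\delta$. Let $i<j$ be long. Reversing the block
$y_{i+1},\dots,y_j$ replaces the edges $y_iy_{i+1}$ and $y_jy_{j+1}$ by
$y_iy_j$ and $y_{i+1}y_{j+1}$, and keeps all other edges. The old pair
costs $2\delta$ and the new pair costs at most $|y_i-y_j|+\delta$. By
minimality,
\[
  |y_i-y_j|\geq\delta .
\]
Cover $\Omega$ by $k=k(\delta,d)$ sets of diameter less than $\delta$.
Each contains at most one $y_i$ with $i$ long, so there are at most $k$
long indices. The corresponding edges have length at most $\sqrt d$, and
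every other edge has length equal to its cost. Thus
$T(F)\leq S+k\sqrt d$, and we take $c_\delta=k\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal K$ be the countable family of finite unions of closed
dyadic subcubes of $\Omega$, and let $K\in\mathcal K$. If $\pi(K)>0$, the
successive terms of $(x_i)$ that fall in $K$ are i.i.d.\ with density
$\pi\mathbf 1_K/\pi(K)$. Their number $N_K$ among the first $N$ terms
satisfies $N_K/N\to\pi(K)$ almost surely. Theorem~\ref{thm:BHH} then
gives, almost surely,
\begin{equation}
  \label{eq:sub}
  \frac{T(X_N\cap K)}{N^\alpha}\longrightarrow
  \pi(K)^\alpha\,\beta\int_K\frac{\pi^\alpha}{\pi(K)^\alpha}
  =\beta\int_K\pi^\alpha .
\end{equation}
If $\pi(K)=0$, then almost surely no point falls in $K$, and the limit is
again $\beta\int_K\pi^\alpha=0$. Fix a realization for which these limits
hold for all $K\in\mathcal K$. Since $\Omega\in\mathcal K$, we have
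$T(X_N)\to\infty$ and $T(X_N\cap K)/T(X_N)\to\tilde\pi(K)$.

Let $U$ be open and let $K\in\mathcal K$ be contained in $U$. By
compactness, $K^\delta\subseteq U$ for some $\delta>0$.
Proposition~\ref{prop:local}, applied to $\gamma_N$ and $F=X_N\cap K$,
yields
\begin{equation}
  \label{eq:key}
  \tilde\Pi_N(U)\geq\frac{T(X_N\cap K)-c_\delta}{T(X_N)}
  \longrightarrow\tilde\pi(K).
\end{equation}
As $U$ is the union of an increasing sequence of members of $\mathcal K$,
we obtain
\[
  \liminf_{N\to\infty}\tilde\Pi_N(U)\geq\tilde\pi(U)
  \quad\text{for every open }U .
\]
By the portmanteau theorem~\cite[Theorem~2.1]{Billingsley}, this property
of probability measures is equivalent to convergence in distribution.
\end{proof}

\section{Algorithmic consequence}
\label{sec:algo}

To reach a target density $\tilde\pi$, the algorithm of~\cite{CCKW13}
draws points from $\pi\propto\tilde\pi^{d/(d-1)}$ and passes them to a
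TSP solver. For large $N$ the solver is only approximate. Since
Proposition~\ref{prop:local} holds for every curve, the proof above
applies to this case as well.

\begin{corollary}
Almost surely, the following holds. Let $\varepsilon\geq0$, and let
$\eta_N$ be curves through $X_N$ with
$\limsup_N L(\eta_N)/T(X_N)\leq1+\varepsilon$. Then every weak limit
point $\nu$ of the distributions $\nu_N=L(\eta_N,\cdot)/L(\eta_N)$
satisfies
\[
  |\nu(B)-\tilde\pi(B)|\leq\frac{\varepsilon}{1+\varepsilon}
  \quad\text{for every Borel set }B .
\]
If $\varepsilon=0$, then $\nu_N$ converges in distribution to
$\tilde\pi$.
\end{corollary}

\begin{proof}
Using $\eta_N$ and the denominator $L(\eta_N)$ in~\eqref{eq:key}, we get
$\liminf_N\nu_N(U)\geq\tilde\pi(U)/(1+\varepsilon)$ for every open $U$.
For a compact set $A$, the portmanteau theorem gives
\[
  \nu\bigl(\overline{A^\delta}\bigr)\geq\liminf_{N\to\infty}
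  \nu_N(A^\delta)\geq\frac{\tilde\pi(A)}{1+\varepsilon}.
\]
Letting $\delta\to0$ and using inner regularity, we find
$\nu\geq\tilde\pi/(1+\varepsilon)$ on all Borel sets. Applying this to
$B$ and to its complement proves the bound. The last assertion follows
because the probability measures on $\Omega$ form a weakly compact set.
\end{proof}

\section{Reduction to uniform drawings}
\label{sec:uniform}

Boundary functionals are also a standard tool for extending
Theorem~\ref{thm:BHH} from the uniform density to general
ones~\cite{Yukich}. One might suspect that we have merely moved them into
the quoted theorem. In fact, Proposition~\ref{prop:local} replaces them
there too, as we now check. The rest of this extension is
classical~\cite{BHH,Steele}.

Assume~\eqref{eq:BHH} for $p\equiv1$ only. For finite sets
$F,G\subset\Omega$,
\begin{gather}
  T(F)\leq T(F\cup G)\leq T(F)+T(G)+\sqrt d, \label{eq:add}\\
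  T(F)\leq C|F|^\alpha, \label{eq:growth}
\end{gather}
where $C$ depends only on $d$. For~\eqref{eq:add}, skip points and
concatenate paths. For~\eqref{eq:growth}, use induction: among $n$
points, two lie at distance $O(n^{-1/d})$, and one of them can be visited
by a round trip from the other.

\paragraph{Step densities}
Let $Z_N$ consist of the first $N$ terms of an i.i.d.\ sequence whose
density $q$ is constant on the interior of each cube $\omega_i$ of a
regular grid. The points falling in a cube $Q\subseteq\omega_i$ are
uniform in $Q$. By scaling and the computation in~\eqref{eq:sub}, almost
surely $T(Z_N\cap Q)/N^\alpha\to\beta\int_Q q^\alpha$. Taking
$Q=\omega_i$ and using~\eqref{eq:add}, we get
$\limsup_N T(Z_N)/N^\alpha\leq\beta\int_\Omega q^\alpha$.

Next, take a closed cube $Q_i$ in the interior of each $\omega_i$, and
$\delta$ so small that the sets $Q_i^\delta$ are disjoint.
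Applying~\eqref{eq:local} to a shortest path on $Z_N$ gives
\[
  T(Z_N)\geq\sum_i\bigl(T(Z_N\cap Q_i)-c_\delta\bigr).
\]
Divide by $N^\alpha$, let $N\to\infty$, and then let each $Q_i$ increase
along a sequence to the interior of $\omega_i$. This gives the matching
lower bound, so~\eqref{eq:BHH} holds for $q$.

\paragraph{General densities}
Given $p$ and $\varepsilon>0$, choose a step density $q$ with
$\int_\Omega|p-q|\leq\varepsilon$. Generate $Y_N$ and $Z_N$ from i.i.d.\
pairs $(y_i,z_i)$ with marginals $p$ and $q$ and with
$\mathbb P(y_i\neq z_i)\leq\varepsilon$. Let $D_N$ be the number of
$i\leq N$ with $y_i\neq z_i$, so that $\limsup_N D_N/N\leq\varepsilon$
almost surely. By~\eqref{eq:add} and~\eqref{eq:growth},
\[
  |T(Y_N)-T(Z_N)|\leq CD_N^\alpha+\sqrt d .
\]
Moreover, $\int_\Omega|p^\alpha-q^\alpha|\leq\int_\Omega|p-q|^\alpha
\leq\varepsilon^\alpha$. Hence, almost surely,
\[
  \limsup_{N\to\infty}
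  \Bigl|\frac{T(Y_N)}{N^\alpha}-\beta\int_\Omega p^\alpha\Bigr|
  \leq(C+\beta)\,\varepsilon^\alpha .
\]
Letting $\varepsilon\to0$ along a sequence proves~\eqref{eq:BHH} for $p$.

\section{Conclusion}

Truncating the distance at a fixed scale changes the optimal value of the
TSP by a bounded amount. The truncated value is in turn a lower bound for
the length that any curve through the cities travels near them. With the
BHH theorem, these two observations give the theorem of Chauffert,
Ciuciu, Kahn and Weiss for every density and every dimension $d\geq2$,
and they extend it to all asymptotically optimal trajectories. The rate
of convergence, asked about in~\cite{CCKW13}, is not addressed here.

\begin{thebibliography}{10}

\bibitem{CCKW13}
N.~Chauffert, P.~Ciuciu, J.~Kahn, and P.~Weiss, ``Travelling
salesman-based variable density sampling,'' arXiv:1307.6837, 2013.

\bibitem{BHH}
J.~Beardwood, J.~H. Halton, and J.~M. Hammersley, ``The shortest path
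through many points,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~55,
pp.~299--327, 1959.

\bibitem{Yukich}
J.~E. Yukich, \emph{Probability Theory of Classical Euclidean
Optimization Problems}, Lecture Notes in Math. 1675, Springer, 1998.

\bibitem{CCKW14}
N.~Chauffert, P.~Ciuciu, J.~Kahn, and P.~Weiss, ``Variable density
sampling with continuous trajectories,'' \emph{SIAM J. Imaging Sci.},
vol.~7, 2014, arXiv:1311.6039.

\bibitem{Croes}
G.~A. Croes, ``A method for solving traveling-salesman problems,''
\emph{Oper. Res.}, vol.~6, pp.~791--812, 1958.

\bibitem{CKT}
B.~Chandra, H.~Karloff, and C.~Tovey, ``New results on the old $k$-opt
algorithm for the traveling salesman problem,'' \emph{SIAM J. Comput.},
vol.~28, pp.~1998--2029, 1999.

\bibitem{BBKK}
M.~de~Berg, H.~L. Bodlaender, S.~Kisfaludi-Bak, and S.~Kolay, ``An
ETH-tight exact algorithm for Euclidean TSP,'' arXiv:1807.06933, 2018.

\bibitem{MP}
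D.~Mitsche and M.~D. Penrose, ``Limit theory of combinatorial
optimization for random geometric graphs,'' arXiv:2006.14915, 2020.

\bibitem{Steele}
J.~M. Steele, \emph{Probability Theory and Combinatorial Optimization},
SIAM, 1997, Chapter~2.

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd~ed.,
Wiley, 1999.

\end{thebibliography}

\end{document}
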